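\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof that majorization requires\\ infinitely many second laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Majorization orders probability distributions by their disorder. Hack, Braun and Gottwald showed that, on a finite set with at least three outcomes, the smallest family of strictly monotonic functions that characterizes it is countably infinite. Their proof embeds an auxiliary ordered set in the simplex and then invokes a theorem from a companion paper. Here, we prove the full statement in a few lines, directly from the definitions. The lower bound comes from labelling uncountably many irreversible transitions with rational vectors and comparing two that share a label. The same argument recovers the corresponding lower bounds for thermo-majorization, molecular diffusion and trumping with at least three outcomes, and for thermo-majorization with two outcomes and a non-uniform equilibrium. (Equilibrium distributions are assumed to have full support.)
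\end{abstract}

\section{Introduction}

The second law of thermodynamics uses one quantity, entropy, to tell reversible transitions from irreversible ones. When the allowed transitions are given by majorization \cite{marshall}, one quantity is in general not enough, since there are pairs of states neither of which can be reached from the other. Hack, Braun and Gottwald \cite{hack} therefore considered \emph{families of second laws}, where every member increases along every irreversible transition and the members jointly decide which transitions are possible. Their main theorem states that, for three or more outcomes, the smallest such family is countably infinite. The functions are not assumed to be continuous or regular in any other way.

The aim of this note is to give a simpler proof of that theorem. We use a single feature of majorization: for every $x\in[\frac12,1)$, there is an irreversible transition whose initial and final states both have largest probability $x$. Given finitely many second laws, each of these transitions crosses some rational threshold in every law, and two of them must cross the same thresholds. The laws then allow us to go from the initial state of either transition to the final state of the other. One of these two moves raises the largest probability, which majorization forbids.

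We fix the definitions and discuss earlier work in Section \ref{second law}, and we give the proof in Section \ref{main}. The remaining sections are not needed for it. They reuse the argument for $d$-majorization (Section \ref{d-majo}) and for molecular diffusion and trumping (Section \ref{applications}).

\section{Majorization and the second law}
\label{second law}

\subsection{Families of second laws}

Let $\mathbb P_\Omega$ be the set of probability distributions on a finite set $\Omega$, let $n\coloneqq|\Omega|$, and let $u_j(p)$ be the sum of the $j$ largest entries of $p\in\mathbb P_\Omega$. \emph{Majorization} is the preorder
\begin{equation}
\label{majo}
p\preceq q \iff u_j(p)\le u_j(q)\quad\text{for } j=1,\dots,n-1,
\end{equation}
and we read $p\preceq q$ as saying that a transition from $q$ to $p$ is possible.

For any preorder $\preceq$, we write $p\sim q$ if both $p\preceq q$ and $q\preceq p$ hold, $p\prec q$ if only the first holds, and $p\bowtie q$ if neither does. As in \cite{hack}, a (non-empty\footnote{The empty family violates $(iii)$ as soon as there is an incomparable pair. For majorization with $n\ge3$, such a pair is $(\frac23,\frac16,\frac16,0,\dots,0)$ and $(\frac12,\frac12,0,\dots,0)$.}) family $(f_i)_{i\in I}$ of real-valued functions is a \emph{family of second laws} for $\preceq$ if
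\begin{enumerate}[label=(\itshape\roman*)]
\item $p\sim q$ implies $f_i(p)=f_i(q)$ for all $i$,
\item $p\prec q$ implies $f_i(p)>f_i(q)$ for all $i$, and
\item $p\bowtie q$ implies $f_i(p)<f_i(q)$ and $f_{i'}(p)>f_{i'}(q)$ for some $i,i'$.
\end{enumerate}
Every such family satisfies
\begin{equation}
\label{strict}
p\prec q \iff f_i(p)>f_i(q)\quad\text{for all } i\in I.
\end{equation}
Indeed, the forward implication is $(ii)$, and each of the other three cases, $p\sim q$, $q\prec p$ and $p\bowtie q$, yields some $i$ with $f_i(p)\le f_i(q)$.

\subsection{Finite families of second laws in the literature}

Up to sign, families of second laws are the Richter--Peleg multi-utilities of mathematical economics \cite{alcantud}, for which \eqref{strict} is well known. There are obstructions to finite families that rely on regularity, such as those in \cite{bosi} for semicontinuous Richter--Peleg multi-utilities and in \cite{datta} for complete sets of continuous faithful resource monotones. They do not cover arbitrary functions.

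The closest work is the original proof \cite[Theorem 1]{hack}. It constructs two chains of distributions that depend on two auxiliary parameters, verifies four families of order relations among them, and identifies their union with $\mathbb R\setminus\{0\}$ ordered by both absolute value and sign. That this ordered set has no finite family of second laws is then taken from \cite[Theorem 3 $(ii)$]{hackdim}, where it appears as an application of the Debreu dimension. Our proof verifies one family of order relations and needs no chains, no auxiliary ordered set and no imported theorem. The whole lower bound is shorter than the reduction in \cite{hack} alone.\footnote{This comparison counts the theorem from \cite{hackdim} as free. We have not examined its proof, and we claim no priority for the counting step itself.}

We borrow two ideas. Choosing a rational number in each of uncountably many gaps is the classical argument, associated with Debreu \cite{debreu}, that the lexicographic plane has no utility function. We apply it to all the laws at once. Perturbing a multi-utility by a strictly monotonic function is the construction of Alcantud, Bosi and Zuanon \cite{alcantud}, which is used in \cite{hack} with Shannon entropy. We use $u_1+\dots+u_{n-1}$ instead, whose strict monotonicity is immediate from \eqref{majo}.

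\section{No finite family of second laws characterizes majorization}
\label{main}

We can now prove the main theorem of \cite{hack}.

\begin{theorem}[Hack, Braun and Gottwald]
\label{thm majo}
If $|\Omega|\ge3$, then majorization on $\mathbb P_\Omega$ has a countably infinite family of second laws, but no finite one.
\end{theorem}

\begin{proof}
For existence, take the functions
\[
f_{j,m}\coloneqq -m\,u_j-(u_1+\dots+u_{n-1}),\qquad 1\le j<n,\quad m\in\mathbb N.
\]
Each is a linear combination of $u_1,\dots,u_{n-1}$ with strictly negative coefficients, so $(i)$ and $(ii)$ hold. If $p\bowtie q$, then $u_j(p)>u_j(q)$ for some $j$, and hence $f_{j,m}(p)<f_{j,m}(q)$ for large $m$. Exchanging $p$ and $q$ gives the other half of $(iii)$.

For the lower bound, let $x\in[\frac12,1)$ and consider the distributions
\begin{equation}
\label{pairs}
p_x\coloneqq\Bigl(x,\frac{1-x}{2},\frac{1-x}{2}\Bigr),\qquad q_x\coloneqq(x,1-x,0),
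\end{equation}
padded with $n-3$ zeros. We have $u_1(p_x)=u_1(q_x)=x$, while $u_2(p_x)<1$ and $u_j(q_x)=1$ for all $j\ge2$. Thus, $p_x\prec q_x$.

Suppose that $f_1,\dots,f_k$ satisfy \eqref{strict}, as a finite family of second laws would. Then, for each $x$, there is a vector $r(x)\in\mathbb Q^k$ with
\[
f_i(p_x)>r_i(x)>f_i(q_x)\quad\text{for all } i.
\]
Since $\mathbb Q^k$ is countable and there are uncountably many $x$, we have $r(x)=r(y)$ for some $x<y$. Therefore,
\[
f_i(p_y)>r_i(y)=r_i(x)>f_i(q_x)\quad\text{for all } i.
\]
By \eqref{strict}, $p_y\prec q_x$. This gives $y=u_1(p_y)\le u_1(q_x)=x$, a contradiction.
\end{proof}

The only non-trivial fact we have used is that an interval is uncountable, and no countable set of distributions could take the place of \eqref{pairs}.\footnote{On any countable set $\{c_1,c_2,\dots\}\subseteq\mathbb P_\Omega$, there is a family of $n-1$ second laws (cf.\ \cite{ok}). Write $p\le_j q$ if the vector $(u_j,u_1,\dots,u_{n-1})$ is lexicographically no larger at $p$ than at $q$, and put $f_j(p)\coloneqq\sum_{m:\,p\le_j c_m}2^{-m}$. On this set, $p\le_j q$ is equivalent to $f_j(p)\ge f_j(q)$, and $(i)$--$(iii)$ follow.} For use in the following sections, we record what the last paragraph of the proof shows in general. A real-valued function $u$ is a \emph{monotone} if $p\preceq q$ implies $u(p)\le u(q)$.

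\begin{proposition}
\label{criterion}
Let $u$ be a monotone on a preordered set. If, for uncountably many $x\in\mathbb R$, there are elements $p_x\prec q_x$ with $u(p_x)=u(q_x)=x$, then no finite family of real-valued functions satisfies \eqref{strict}. In particular, there is no finite family of second laws.
\end{proposition}

\begin{proof}
Repeat the last paragraph of the proof of Theorem \ref{thm majo} with $u$ in place of $u_1$.
\end{proof}

\section{The same argument applies to d-majorization}
\label{d-majo}

Let $d\in\mathbb P_\Omega$ have full support. We write $p\preceq_d q$ if $p=Mq$ for some column-stochastic matrix $M$ with $Md=d$. This preorder is \emph{$d$-majorization}, or \emph{thermo-majorization}. For the existence of a countable family, we use its classical description by mixing distances \cite{ruch78,ruch80}:
\begin{equation}
\label{mixing}
p\preceq_d q\iff \|p-td\|_1\le\|q-td\|_1\quad\text{for all } t\ge0.
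\end{equation}
The next statement combines \cite[Theorems 2 and 3]{hack}. Its proof treats rational and irrational $d$ alike, and it does not require a full description of $\preceq_d$ for two outcomes.

\begin{theorem}[Hack, Braun and Gottwald]
\label{thm d-majo}
Let $d\in\mathbb P_\Omega$ have full support. If $|\Omega|\ge3$, or if $|\Omega|=2$ and $d$ is not uniform, then $\preceq_d$ has a countably infinite family of second laws, but no finite one.
\end{theorem}

\begin{proof}
Enumerate the non-negative rationals as $t_1,t_2,\dots$ and put $v_j(p)\coloneqq\|p-t_jd\|_1/(1+t_j)\in[0,1]$. By \eqref{mixing} and continuity in $t$, we have $p\preceq_d q$ if and only if $v_j(p)\le v_j(q)$ for all $j$. As in Theorem \ref{thm majo}, the functions $-m\,v_j-\sum_{l\ge1}2^{-l}v_l$, for integers $j,m\ge1$, form a family of second laws.

For the lower bound, put $u(p)\coloneqq\max_j p_j/d_j$ and $\ell(p)\coloneqq\min_j p_j/d_j$. Applying $M$ to the entrywise inequalities $\ell(q)d\le q\le u(q)d$ shows that $p\preceq_d q$ implies $u(p)\le u(q)$ and $\ell(p)\ge\ell(q)$. By Proposition \ref{criterion}, it therefore suffices to find, for all $x$ in a non-empty open interval, distributions $p_x\preceq_d q_x$ with $u(p_x)=u(q_x)=x$ and $\ell(p_x)>\ell(q_x)$.

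If $n\ge3$, let $1/(d_1+d_2)<x<1/d_1$ and $a\coloneqq(1-xd_1)/(1-d_1)$, and take
\[
p_x\coloneqq(xd_1,ad_2,\dots,ad_n),\qquad q_x\coloneqq(xd_1,1-xd_1,0,\dots,0).
\]
The stochastic map that keeps the first entry and redistributes the remaining mass in proportion to $d_2,\dots,d_n$ fixes $d$ and sends $q_x$ to $p_x$. Since $0<a\le(1-xd_1)/d_2<x$, we get $u(p_x)=u(q_x)=x$ and $\ell(p_x)=a>0=\ell(q_x)$.

If $n=2$, we may assume $b\coloneqq d_2/d_1<1$. For $1<x<1/d_1$, take
\[
p_x\coloneqq(1-xd_2,xd_2),\qquad q_x\coloneqq(xd_1,1-xd_1),\qquad
M\coloneqq\begin{pmatrix}1-b&1\\ b&0\end{pmatrix}.
\]
The matrix $M$, known as the $\beta$-swap \cite{lostaglio}, fixes $d$ and sends $q_x$ to $p_x$. Moreover, $u(p_x)=u(q_x)=x$ and $\ell(p_x)=1-(x-1)b>1-(x-1)/b=\ell(q_x)$.
\end{proof}

\section{Applications}
\label{applications}

The pairs in \eqref{pairs} also give the lower bounds for $|\Omega|\ge3$ in \cite[Corollaries 1 and 2]{hack}.

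\subsection{Molecular diffusion}

Let $P(j,j+1)$ be the matrix that replaces the entries $j$ and $j+1$ of a distribution by their mean. The molecular diffusion ordering of \cite{hack} sets $p\preceq_{md}q$ if $p$ is obtained from $q$ in finitely many steps, each of which applies a convex combination of the identity and the matrices $P(j,j+1)$.

\begin{corollary}
If $|\Omega|\ge3$, then $\preceq_{md}$ has no finite family of second laws.
\end{corollary}

\begin{proof}
Every doubly stochastic matrix $M$ satisfies $Mq\preceq q$ \cite{marshall}, so $p\preceq_{md}q$ implies $p\preceq q$. Hence, $u_1$ is a monotone for $\preceq_{md}$, and $q_x\not\preceq_{md}p_x$ for the pairs in \eqref{pairs}. Since $p_x=P(2,3)q_x$, we have $p_x\prec_{md}q_x$, and Proposition \ref{criterion} applies.
\end{proof}

\subsection{Trumping}

Trumping, or catalytic majorization \cite{jonathan}, is the preorder where $p\preceq_T q$ if $p\otimes c\preceq q\otimes c$ for some distribution $c$ on a finite set.

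\begin{corollary}
If $|\Omega|\ge3$, then there is no finite family $(g_i)_{i\in I}$ of real-valued functions on $\mathbb P_\Omega$ such that $p\prec_T q$ holds exactly when $g_i(p)<g_i(q)$ for all $i\in I$.
\end{corollary}

\begin{proof}
Since $u_1(p\otimes c)=u_1(p)u_1(c)$, the function $u_1$ is a monotone for $\preceq_T$. The pairs in \eqref{pairs} satisfy $p_x\preceq_T q_x$, with a trivial catalyst. If $c$ has $s$ non-zero entries, then $q_x\otimes c$ has $2s$ and $p_x\otimes c$ has $3s$, so $u_{2s}(q_x\otimes c)=1>u_{2s}(p_x\otimes c)$. Thus, $p_x\prec_T q_x$, and we apply Proposition \ref{criterion} with $f_i\coloneqq-g_i$.
\end{proof}

\section{Conclusion}

If a preorder has a finite family of second laws, then a monotone can be conserved in an irreversible transition at only countably many of its values. Under majorization with at least three outcomes, the largest probability can be conserved in this way at every value in $[\frac12,1)$. These two observations are all that the lower bound of Hack, Braun and Gottwald requires.

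\end{document}
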